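# On the Equivalency of Key Sources for Perfectly Secure Wireline Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one secret key can take the place of another in a wireline network, if decoding must be error-free and secrecy must be perfect. Keys are independent and memoryless with known distributions, and auxiliary keys of vanishing rate, with any distribution, are free. We show that one key source can replace another in every network if and only if its Rényi entropy rate is at least as large for every order $\alpha\in[0,\infty]$. For each rational $\alpha>1$, we give a network whose sum capacity is exactly the order-$\alpha$ entropy rate of its key.

## 1 Introduction

The error probability and the leakage of a secure network code can each be required either to vanish or to be exactly zero. Mojahedian, Gohari and Aref [1] compared these requirements in wireline networks whose nodes share secret keys. They proved that weak and strong secrecy give the same rates (see also [2, 3]). For linear codes, they went further and obtained zero error and perfect secrecy at no cost. Their keys are exactly uniform, so a key is described by one number, its rate. The passage to perfect secrecy relies on this uniformity.

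Suppose that the available key is biased, or is drawn from another alphabet. When can it stand in for the key that a network was designed to use? If error and leakage need only vanish, it is enough to compare Shannon entropies. We answer the question when both must be zero.

Two lines of earlier work are close to this question. For Shannon's point-to-point cipher [4], Ho, Chan, Grant and Uduwerelle [5] showed that zero error and perfect secrecy force every key value to have probability at most $1/|\mathcal M|$, where $\mathcal M$ is the message set. The obstruction there is the min-entropy of the key. Separately, Collins and Popescu [6] showed that two parties with a public channel can convert one shared secret into another according to majorization. Leverrier and García-Patrón [7] used such conversions in networks of biased secret bits. Jensen [8], following Aubrun and Nechita [9], showed that asymptotic majorization is governed by the Rényi entropies of orders $\alpha\in[0,\infty]$.

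These conversion results settle neither direction of our question. Failure to convert one key into another need not cost any message rate, since a code is free to use the new key differently. Conversely, the holders of a key in a network may have no path between them, so they may be unable to run a conversion protocol. We know of no earlier work in which the other Rényi orders of a key determine a zero-error, perfectly secure capacity.

**Our contribution:** We use the model of [1] with independent memoryless keys of known distribution. As in [1], resources of vanishing rate are free; here these include auxiliary keys that need not be uniform. We prove three results under zero error and perfect secrecy.

- For every rational $\alpha>1$, there is a network whose sum capacity equals the Rényi entropy rate of order $\alpha$ of its key (Theorem 1).
- Every rational order $\alpha\in(0,1)$ also affects capacity, in networks that have a second, biased key (Theorem 2).
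- One source can replace another in all networks, cyclic or not, and for all codes, linear or not, exactly when it is at least as good at every order $\alpha\in[0,\infty]$ (Theorem 3).

For example, take a key consisting of one Bernoulli$(0.1)$ bit per network use. Its Shannon entropy is about $0.469$. It can always replace a uniform key of rate $\log(10/9)\approx0.152$, and it cannot always replace a longer one. Yet no uniform key of rate below $1$ can always replace it.

**Notation:** Logarithms are in base two and $[a]=\{1,\dots,a\}$. For a set $B$ of indices, $M_B=(M_j)_{j\in B}$. Bold letters denote full tuples. The binary entropy function is $h_2$. We use the standard estimates for types [10, Ch. 11]: for a pmf $P$ on $\mathcal A$, the class of length-$N$ sequences of type $V$ has size $2^{NH(V)}$ and probability $2^{-ND(V\|P)}$, each up to a factor $(N+1)^{|\mathcal A|}$.

## 2 Definitions

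A network is a directed graph whose error-free links have capacities $C_e$. Each message is held by some nodes and demanded by others. Each key is held by a given set of nodes. An eavesdropper observes a given set of *tapped* links, and $\mathbf C$ denotes everything sent on them.

**Key sources.** A key source is a pair $\sigma=(P,\rho)$. Here $P$ is a pmf with full support on a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$, and $\rho>0$. The source supplies $\rho$ i.i.d. symbols per network use. A uniform key of rate $R$ corresponds to a fair bit with $\rho=R$.

**Codes.** A code is a finite schedule of transmissions. Each transmission is a symbol from a fixed alphabet, computed from what its sender holds or has received. Nodes may use private randomness with any finite distribution. A code may also give *auxiliary keys*, with any finite distributions, to any sets of nodes. Messages, keys, auxiliary keys and private randomness are mutually independent.

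**Decoding and secrecy conditions.** We require both of the following.

- *Zero error:* for every value of the messages, all demands are met with probability one.
- *Perfect secrecy:* the conditional pmf of $\mathbf C$ given $\mathbf M=\mathbf m$ is a pmf $Q$ that does not depend on $\mathbf m$.

Such a code has blocklength $n$ and *tolerance* $\epsilon$ for the rates $(R_i)$ if $n\ge1/\epsilon$ and:

- message $i$ has at least $2^{n(R_i-\epsilon)}$ values;
- link $e$ carries at most $n(C_e+\epsilon)$ bits;
- each key with source $(P,\rho)$ has at most $n(\rho+\epsilon)$ symbols;
- the auxiliary keys together have at most $2^{\epsilon n}$ values.

The rates are *achievable* if such codes exist for every $\epsilon>0$. In entropy calculations the messages are uniform.

We say that $\sigma$ *can replace* $\sigma'$ if, in every network, switching any one key from $\sigma'$ to $\sigma$ leaves all achievable rates achievable. The other keys may have arbitrary sources.

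**Rényi entropies.** Let $H_\alpha(P)=\frac1{1-\alpha}\log\sum_xP(x)^\alpha$, extended continuously to $\alpha\in[0,\infty]$, and let $H_\alpha(\sigma)=\rho H_\alpha(P)$. Let $P_\alpha$ be the pmf proportional to $P^\alpha$. For $\alpha\ne1$ and any pmf $V$ on $\mathcal A$, expanding the divergences gives
$$H(V)+\frac{\alpha}{\alpha-1}D(V\|P)=H_\alpha(P)+\frac{D(V\|P_\alpha)}{\alpha-1}.$$
This yields the known variational formulas [11]
$$H_\alpha(P)=\min_V\,[H(V)+\lambda D(V\|P)],\qquad \alpha>1,\quad \lambda=\frac{\alpha}{\alpha-1},\tag{1}$$
$$H_\alpha(P)=\max_V\,[H(V)-\mu D(V\|P)],\qquad 0<\alpha<1,\quad \mu=\frac{\alpha}{1-\alpha}.\tag{2}$$
Both are attained at $V=P_\alpha$. Formula (1) also holds for $\alpha=\infty$ with $\lambda=1$. It is then attained by every $V$ supported on the most likely symbols of $P$.

**Remark 1 (Changing the law of a key).** Take a zero-error, perfectly secure code, and change the law of one key from $P_K$ to another pmf $V$ on the same alphabet. The code still has zero error. Applying data processing for each value of the messages gives, under the new law,
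$$I(\mathbf M;\mathbf C)\le D(P_{\mathbf C|\mathbf M}\|Q\,|\,P_{\mathbf M})\le D(V\|P_K).\tag{3}$$

**Remark 2 (Vanishing error and leakage).** Suppose that $H_1(\sigma)\ge H_1(\sigma')$. With an arbitrarily small increase in $\rho$, a deterministic function of a key from $\sigma$ approximates a key from $\sigma'$ within exponentially small total variation distance (cf. [12, Ch. 2]). This changes the error probability and the leakage by vanishing amounts. Thus only Shannon entropy matters under $\epsilon$-error decoding with weak or strong secrecy. We do not use this fact below.

## 3 Main Results

Our two constructions use the following conventions. A node *broadcasts* by sending over a tapped link to a relay. The relay has no other input and is linked to the sinks that *hear* the broadcast. A *control link* is an untapped link of capacity zero. As in [1], it can carry $o(n)$ bits.

### 3.1 Result for orders above one

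For integers $1\le b\le a$, let $\mathcal N(a,b)$ be the following network. It has messages $M_1,\dots,M_a$ and one key $K$.

- Source $j\in[a]$ holds $M_j$ and $K$, and broadcasts $C_j$.
- A helper holds all the messages but not $K$, and broadcasts $C_0$.
- A controller holds only $K$, and has a control link to the helper.
- For each $B\subseteq[a]$ with $|B|=b$, a sink holds $K$ and $M_{B^c}$, hears all broadcasts, and demands $M_B$.

**Theorem 1 (From Rényi entropy to capacity).** *Let $\alpha=a/(a-b)$, with $\alpha=\infty$ if $a=b$. Let $K$ have source $\sigma$, and let all links other than the control link have capacity at least $H_0(\sigma)$. Then the sum capacity of $\mathcal N(a,b)$ is $H_\alpha(\sigma)$.*

*Proof.* Here $\lambda=a/b$.

**Informal sketch.** The sources can encrypt, but they need one key symbol per message symbol. The helper can deliver $a$ message symbols with only $b$ transmitted symbols, but it cannot encrypt. It can nevertheless transmit in the clear during a rare event, provided that it sends decoys at other times. During an event of probability $2^{-d}$, it can expose $d$ bits in this way, and these deliver $\lambda d$ message bits. This leads to the minimum in (1).

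**Step 1: Converse.** Take a code with tolerance $\epsilon$, and give $K$ an arbitrary law $V$. Let $G$ consist of the auxiliary keys and the contents of the control link, so that $H(G)\le2\epsilon n$.

The messages are independent of $(K,G)$. Given $(\mathbf M,K,G)$, the broadcasts are mutually independent. The conditional law of $C_0$ depends only on $(\mathbf M,G)$, and that of $C_j$ depends only on $(M_j,K,G)$. Define
$$d=I(\mathbf M;C_0|G),\qquad y_j=I(\mathbf M;C_j|C_0,C_{[j-1]},K,G).$$
By the chain rule,
$$\sum_jy_j=I(\mathbf M;C_{[a]}|C_0,K,G)\le H(K)+I(\mathbf M;\mathbf C|G)-d.\tag{4}$$

By Remark 1, decoding still has zero error, so
$$H(M_B)=I(M_B;\mathbf C|M_{B^c},K,G).$$
Expand the right side by revealing first $C_{B^c}$, then $C_0$, and then the $C_j$ with $j\in B$ in increasing order. The first term is zero. The term for $C_0$ is at most $H(C_0|G)-H(C_0|\mathbf M,G)=d$. The term for $C_j$ is at most
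$$H(C_j|C_0,C_{[j-1]},K,G)-H(C_j|M_j,K,G)=y_j.$$
Thus $H(M_B)\le d+\sum_{j\in B}y_j$.

Average over $B$ and multiply by $\lambda$. Using (4), the bound $d\le I(\mathbf M;\mathbf C|G)$, and then (3), we get
$$H(\mathbf M)\le H(K)+\lambda I(\mathbf M;\mathbf C|G)\le H(V)+\lambda D(V\|P_K)+2\lambda\epsilon n.$$
By (1), minimizing over $V$ gives
$$H(\mathbf M)\le n(\rho+\epsilon)H_\alpha(P)+2\lambda\epsilon n.$$
Letting $\epsilon\to0$ proves the converse.

**Step 2: Dividing the key space.** Fix $0<r<H_\alpha(\sigma)/a$ and a power of two $q\ge\max(a,2)$. Each message lies in $\mathbb F_q^w$, where $w=\lfloor nr/\log q\rfloor$. The key has $\lfloor\rho n\rfloor$ symbols.

Following Elias [13], cut each type class of the key into *cells* whose sizes are powers of $q$, according to the base-$q$ expansion of its size. There are polynomially many cells. Suppose that cell $\gamma$ has size $q^{\ell_\gamma}$ and probability $\pi_\gamma$. Given that the key lies in $\gamma$, it supplies $\ell_\gamma$ uniform field symbols. Put
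$$u_\gamma=\min(w,\lfloor\ell_\gamma/a\rfloor),\qquad v_\gamma=w-u_\gamma,$$
and call $\gamma$ *poor* if $v_\gamma>0$.

Formula (1), with $V$ uniform on $\gamma$, gives
$$\ell_\gamma\log q+\lambda\log(1/\pi_\gamma)\ge\lfloor\rho n\rfloor H_\alpha(P).$$
A poor cell has $av_\gamma\le aw-\ell_\gamma+a$. Combining the two inequalities,
$$\lambda\log\big(\pi_\gamma q^{bv_\gamma}\big)\le anr+a\log q-\lfloor\rho n\rfloor H_\alpha(P).$$
The right side tends to $-\infty$ linearly in $n$. Hence, for large $n$,
$$\sum_{\gamma\text{ poor}}\pi_\gamma q^{bv_\gamma}\le1.\tag{5}$$

**Step 3: The code.** Suppose that the key lies in cell $\gamma$. Source $j$ adds its own $u_\gamma$ key symbols to the first $u_\gamma$ symbols of $M_j$. It broadcasts the result, followed by $v_\gamma$ private uniform symbols.

If $\gamma$ is poor, the controller sends $(\text{real},\gamma)$. Otherwise it uses private randomness to send either $(\text{decoy},\gamma')$ for a poor cell $\gamma'$, or "idle". It does this so that $(\text{decoy},\gamma')$ has overall probability $\pi_{\gamma'}(q^{bv_{\gamma'}}-1)$. This is possible by (5), and it uses $O(\log n)$ bits.

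Fix a $b\times a$ Vandermonde matrix over $\mathbb F_q$ in which any $b$ columns are independent, as in the index codes of [14]. Applying it to the last $v_\gamma$ symbols of the messages gives a vector $E_\gamma(\mathbf M)\in\mathbb F_q^{bv_\gamma}$. The helper acts as follows.

- On $(\text{real},\gamma)$, it broadcasts $(\gamma,E_\gamma(\mathbf M))$.
- On $(\text{decoy},\gamma)$, it broadcasts $\gamma$ and a uniformly chosen vector other than $E_\gamma(\mathbf M)$.
- On "idle", it broadcasts a blank.

Each sink knows the cell. It decrypts the first $u_\gamma$ symbols of its messages, and in a poor cell it solves for the rest from $E_\gamma(\mathbf M)$. There is no error, and the link capacities are respected.

Whatever the messages are, each pair $(\gamma,x)$ with $\gamma$ poor and $x\in\mathbb F_q^{bv_\gamma}$ is broadcast with probability exactly $\pi_\gamma$. Given the messages, the cell and $C_0$, the vectors $C_1,\dots,C_a$ are independent and uniform. Secrecy is therefore perfect, and the sum rate tends to $ar$. ∎

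### 3.2 Result for orders below one

Formula (1) measures the harm done by rare key values that carry little entropy. We now show that rare key values carrying much entropy can help. They allow separated nodes to coordinate their decoys.

**Theorem 2 (From low orders to capacity).** *Let $\alpha\in(0,1)$ be rational, let $\sigma$ be a key source, and let $\eta>0$. There exist a constant $c$ and a network with two keys $K$ and $L$, in which the source of $L$ is fixed, with the following property. If $r(\tilde\sigma)$ denotes the largest common message rate achievable when $K$ has source $\tilde\sigma$, then*
$$r(\tilde\sigma)\le c+(1-\alpha)H_\alpha(\tilde\sigma)\quad\text{for every }\tilde\sigma,$$
*while*
$$r(\sigma)\ge c+(1-\alpha)H_\alpha(\sigma)-\eta.$$

*Proof.* **Step 1: The network.** Write $\alpha=b/k$ and $\sigma=(P,\rho)$. Put
$$h=\rho H(P_\alpha),\qquad e=\rho D(P_\alpha\|P),\qquad g=h+e+\eta/2.$$
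Choose an integer $a\ge2g/\eta$, and set $c=(\alpha+1/a)g$. By (2), $(1-\alpha)H_\alpha(\sigma)=(1-\alpha)h-\alpha e$. Hence
$$c+(1-\alpha)H_\alpha(\sigma)\le h+\eta.\tag{6}$$

Choose $\beta\in(0,1/2)$ with $h_2(\beta)+\beta g\le\eta/4$, and an integer $w\ge ah/\beta$. The key $L$ has one symbol per network use. This symbol is $0$ with probability $2^{-g}$, and is otherwise uniform on $2^w$ nonzero values.

There are $a$ messages, and the nodes are as follows.

- Source $j\in[a]$ holds $M_j$ and $L$, and broadcasts $C_j$.
- Helper $i\in[k]$ holds all the messages and $K$, and broadcasts $X_i$.
- A controller holds only $L$, and has a control link to each helper.
- For each $j\in[a]$ and each $B\subseteq[k]$ with $|B|=b$, a sink holds $L$ and all messages except $M_j$. It hears $C_j$ and $X_B$, and demands $M_j$.

All links other than the control links have capacity $h$.

**Step 2: Converse.** Let $K$ have any source $\tilde\sigma=(\tilde P,\tilde\rho)$, and take a code with tolerance $\epsilon$ for the common rate $r$. Let $G$ consist of the auxiliary keys and the contents of the control links. It takes at most $2^{\Delta}$ values, where $\Delta=(k+1)\epsilon n$, and it is independent of $K$.

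For a fixed value of the messages, the helpers' broadcasts are independent given $(K,G)$. By perfect secrecy, the marginal $Q_{\mathbf X}$ of $Q$ is therefore a mixture of product distributions. Its mixing pmf is $\nu=P_K\times P_G$, and
$$H_\alpha(\nu)\le n(\tilde\rho+\epsilon)H_\alpha(\tilde P)+\Delta.$$

Now change the law of $L$ to the point mass at the all-zero string. All information quantities in the rest of this step refer to the new law. By (3),
$$D(P_{\mathbf C|\mathbf M}\|Q\,|\,P_{\mathbf M})\le\Lambda,\qquad\text{where }\Lambda=n(1+\epsilon)g.$$
The same bound holds for the marginal on $\mathbf X$. Lemma 1 of the appendix then gives a set $B$ of size $b$ with
$$I(\mathbf M;X_B)\le\alpha\Lambda+(1-\alpha)H_\alpha(\nu).\tag{7}$$

Given $G$, the pairs $(M_j,C_j)$ are independent. Hence
$$\sum_jI(M_j;C_j|G)=I(\mathbf M;C_{[a]}|G)\le\Lambda+\Delta.$$
Choose the index $j$ with the smallest term, and consider the sink $(j,B)$. It decodes without error, and $C_j$ and $X_B$ are independent given $(\mathbf M,G)$. Therefore
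$$H(M_j)\le I(M_j;C_j|G)+I(\mathbf M;X_B|G)\le\frac{\Lambda+\Delta}{a}+I(\mathbf M;X_B)+\Delta.$$
Substituting (7) and letting $\epsilon\to0$ gives $r\le c+(1-\alpha)H_\alpha(\tilde\sigma)$.

**Step 3: Achievability for $\sigma$.** By (6), it suffices to achieve every $r\in(0,h)$. Fix a power of two $q\ge k$. The messages lie in $\mathcal W=\mathbb F_q^{bv}$, where $v=\lfloor nr/(b\log q)\rfloor$. A Reed–Solomon code gives maps $E_1,\dots,E_k:\mathcal W\to\mathbb F_q^v$, any $b$ of which determine their argument. Let $\Sigma=M_1+\dots+M_a$.

Call $L$ *poor* if fewer than $\beta n$ of its $n$ symbols are nonzero. By a union bound, this event has probability
$$\pi\le2^{nh_2(\beta)-n(1-\beta)g}\le2^{-n(h+e+\eta/4)}.$$
If $L$ is not poor, then, given the positions of its nonzero symbols, it supplies at least $\beta nw\ge anh$ uniform bits. In that case each source encrypts its message with its own part of these bits. If $L$ is poor, each source broadcasts a private uniform element of $\mathcal W$.

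Choose a type class $T$ for $K$ whose type tends to $P_\alpha$. It has size $2^{n(h+o(1))}\ge|\mathcal W|$ and probability $2^{-n(e+o(1))}$. Inside $T$, choose disjoint sets $T_z$ of size $\lfloor|T|/|\mathcal W|\rfloor$, one for each nonzero $z\in\mathcal W$. These sets have a common probability $\tau\ge2^{-n(e+r+o(1))}$. Thus $\pi/\tau\le1-\pi$ for large $n$.

The controller sends the same word to all helpers. If $L$ is poor, it sends "real". Otherwise it uses a private coin to send "decoy" or "idle", so that "decoy" has overall probability $\pi/\tau$. Helper $i$ broadcasts

- $E_i(\Sigma)$, on "real";
- $E_i(\Sigma+z)$, on "decoy" when $K\in T_z$;
- a blank, in all other cases.

Whatever the messages are, $\mathbf X$ equals each Reed–Solomon codeword with probability exactly $\pi$, and is otherwise blank. Given the messages, $\mathbf X$ and the positions of the nonzero symbols of $L$, the $C_j$ are independent and uniform. Secrecy is therefore perfect.

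Each sink knows whether $L$ is poor. If it is not, the sink decrypts $C_j$. If it is, the sink recovers $\Sigma$ from $X_B$ and subtracts the messages that it holds. There is no error. ∎

**Remark 3.** The codes in Theorems 1 and 2 use no auxiliary keys, while the converses allow them. If the control links have capacity $\delta>0$, the upper bounds increase by only $O(\delta)$. The resulting separations between sources therefore persist for small positive $\delta$.

### 3.3 Result for all networks

**Theorem 3 (From one key source to another).** *Under zero error and perfect secrecy, with auxiliary keys as in Section 2, a source $\sigma=(P,\rho)$ can replace a source $\sigma'=(P',\rho')$ if and only if*
$$H_\alpha(\sigma)\ge H_\alpha(\sigma')\qquad\text{for all }\alpha\in[0,\infty].\tag{8}$$
*If $P'$ is uniform, then (8) reduces to $H_\infty(\sigma)\ge H_\infty(\sigma')$, and the replacement requires no additional auxiliary key.*

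The proof uses tools that are given in the appendix.

*Proof.* Suppose that (8) fails. By continuity, it fails at a rational $\alpha\notin\{0,1\}$. If $\alpha>1$, Theorem 1 gives a network in which $\sigma'$ achieves more than $\sigma$. If $\alpha<1$, apply Theorem 2 to $\sigma'$ with $\eta<(1-\alpha)(H_\alpha(\sigma')-H_\alpha(\sigma))$. This proves necessity.

**High level structure of the sufficiency proof.** We repeat a code for $\sigma'$ many times. Without communicating, the key holders produce keys for all the repetitions, with exactly the required law. The price is that some holders miss the keys of two repetitions. These erasures are independent of the keys, so they leak nothing, and an outer code corrects them.

Assume (8). Take a code $\mathscr C$ with blocklength $n$ and tolerance $\epsilon$, whose key consists of $n_2$ symbols from $P'$ and has $s$ holders. Put $n_1=\lceil\rho n_2/\rho'\rceil$. Then $H_\alpha(P^{n_1})\ge H_\alpha(P'^{\,n_2})$ for all $\alpha$. We build a code from $N$ repetitions of $\mathscr C$. Below, $\mathscr C$ is fixed and $N\to\infty$.

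**Step 1: Producing the keys.** The holders take $N$ blocks of $n_1$ symbols from $P$. Let $T$ be the type class of this sequence of blocks. Let $T'$ be distributed as the type class of $N$ independent blocks with law $P'^{\,n_2}$. By Lemma 3 and the estimates for types, $T$ and $T'$ can be coupled so that, with probability one,
$$|T'|\le2^{2N+O(\log N)}|T|.\tag{9}$$

For each value of $T$, represent the conditional law of $T'$ by a partition of $[0,1)$ into intervals. Let $J$ be the interval of the common refinement of these partitions that contains an independent uniform point. Then $J$ takes polynomially many values, it is independent of the key, and the coupling is realized with $T'$ a function of $(T,J)$.

Give the holders $J$ and $3N$ uniform bits as an auxiliary key. Given $(T,J)$, they share a uniform variable with $2^{3N}|T|$ values. By (9), this meets the hypothesis of Lemma 2 with $\mathcal Z=T'$ when $N$ is large.

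Apply that lemma conditionally on $(T,J)$. We obtain a sequence $Z=(Z_1,\dots,Z_N)$ and a pattern $(I,j)$ with $|I|=2$. Holders $1,\dots,j$ learn $Z$ outside $I$, and the other holders learn all of $Z$. Given $(T,J)$, the sequence $Z$ is uniform on $T'$, and the pattern is uniform and independent of $Z$. Unconditionally, therefore, the $Z_i$ are i.i.d. with law $P'^{\,n_2}$, and the pattern is independent of $Z$.

If $P'$ is uniform, we apply Lemma 2 directly, with $\mathcal Z$ the set of all sequences of $N$ blocks. Its hypothesis is met by $Nn_1+O(\log N)$ symbols from $P$. This uses only the inequality at $\alpha=\infty$, and no auxiliary key. That inequality also implies (8), since $H_\alpha(\sigma)$ is nonincreasing in $\alpha$ and $H_\alpha(\sigma')$ is constant.

**Step 2: Running the repetitions.** Encode each message by a fixed code of length $N$ and minimum distance three over the corresponding message alphabet of $\mathscr C$. The greedy construction gives such a code with redundancy $O(\log N)$.

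Run the $N$ repetitions in parallel, following the schedule of $\mathscr C$. Repetition $i$ uses the key $Z_i$ and fresh copies of all other randomness. A node regards the repetitions in $I$ as *void* if its own key is erased there, or if it has received a notice naming $I$. From then on it sends a fixed symbol in those repetitions and attaches the notice to each transmission. This adds $O(\log N)$ bits to each link.

**Step 3: Secrecy and reliability analysis.** Compare this execution with an ideal one that has the same randomness, but in which all holders know all of $Z$. By induction over the schedule, every entry that its sender does not regard as void equals its ideal value. The notices and the void positions depend only on $(I,j)$.

The eavesdropper's view is thus a function of $(I,j)$ and the ideal view. For every value of the messages, the ideal view has law $Q^N$ and is independent of $(I,j)$. Secrecy is therefore perfect.

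Each sink decodes every repetition that it does not regard as void. It then corrects at most two erasures, so there is no error.

The new blocklength is $Nn$. Since $n_1\le n(\rho+\epsilon\rho/\rho')+1$ and $1/n\le\epsilon$, the new code has tolerance $O(\epsilon)$ for large $N$, with a constant depending only on $\rho/\rho'$. This completes the proof. ∎

**Corollary 1.** *In the setting of Theorem 3, the following hold.*

1. *A source $\sigma$ can replace a uniform key of rate $R$ if and only if $H_\infty(\sigma)\ge R$.*
2. *A uniform key of rate $R$ can replace $\sigma=(P,\rho)$ if and only if $R\ge\rho\log|\mathcal A|$.*
3. *Two sources with the same $\rho$ can replace each other if and only if their pmfs agree up to relabeling.*

*Proof.* The first two claims hold because $H_\alpha(\sigma)$ is nonincreasing in $\alpha$. The third holds because the function $\alpha\mapsto\sum_xP(x)^\alpha$ determines the multiset of probabilities. ∎

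In particular, the alphabet of a uniform key does not affect the achievable rates. The rates of the zero-error, perfectly secure linear codes of [1], over any finite field, are attainable with binary keys. This holds even though parties who share only fair bits and cannot communicate are unable to agree, with certainty, on one uniform ternary symbol.

## 4 Conclusion

We compared memoryless key sources by the rates that they support under zero error and perfect secrecy. Theorem 1 realizes each rational Rényi order above one as a sum capacity. Theorem 2 shows that the orders below one also affect capacity. Theorem 3 shows that these entropies are the only obstruction to replacing one source by another, when auxiliary keys of vanishing rate are free.

Two questions remain. When the source being replaced is not uniform, our construction uses a short nonuniform auxiliary key, and we do not know whether this can be avoided. Our constructions also use biased private coins, and we do not know whether a bounded number of fair coins would suffice.

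## Appendix A: Tools for comparing and converting keys

### A.1 Mixtures of product distributions

**Lemma 1.** *Let $M,X_1,\dots,X_k$ be finite random variables, and let $\alpha=b/k$ with $1\le b<k$. Let*
$$Q(\mathbf x)=\sum_s\nu(s)\prod_iQ_{i,s}(x_i)$$
*be a finite mixture of product pmfs. Then some $B\subseteq[k]$ of size $b$ satisfies*
$$I(M;X_B)\le\alpha D(P_{\mathbf X|M}\|Q\,|\,P_M)+(1-\alpha)H_\alpha(\nu).$$

*Proof.* Call the divergence $\Lambda$; we may assume that it is finite. Given $(M,\mathbf X)$, draw $S$ from the pmf $\nu(s)\prod_iQ_{i,s}(X_i)/Q(\mathbf X)$. Then
$$\begin{aligned}
\Lambda&=\mathbb E\log\frac1{\nu(S)}+\sum_i\mathbb E\log\frac1{Q_{i,S}(X_i)}-H(\mathbf X,S|M)\\
&\ge D(P_S\|\nu)+I(M;S)+\sum_iH(X_i|S)-H(\mathbf X|M,S).
\end{aligned}$$

Let $B$ be a uniformly chosen subset of size $b$. Subadditivity and Han's inequality [10, Sec. 17.6] give, respectively,
$$\mathbb E_BH(X_B|S)\le\alpha\sum_iH(X_i|S),\qquad \mathbb E_BH(X_B|M,S)\ge\alpha H(\mathbf X|M,S).$$
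Hence
$$\mathbb E_BI(M;X_B|S)\le\alpha\big[\Lambda-D(P_S\|\nu)-I(M;S)\big].$$
Since $I(M;X_B)\le I(M;S)+I(M;X_B|S)$ and $I(M;S)\le H(S)$, we obtain
$$\mathbb E_BI(M;X_B)\le\alpha\Lambda+(1-\alpha)H(S)-\alpha D(P_S\|\nu).$$
By (2), the last two terms sum to at most $(1-\alpha)H_\alpha(\nu)$. ∎

### A.2 Exact conversion without communication

Overlaying two partitions of an interval is a standard way to convert randomness [5, 15]. We order one of the partitions so that at most one party ever has to make a random choice.

**Lemma 2.** *Let $N\ge2$, and let $\mathcal Z$ be either $\mathcal A^N$ or a type class in $\mathcal A^N$. Suppose that $s\ge1$ parties share a finite random variable whose values all have probability at most $1/n_*$, where*
$$n_*=(|\mathcal A|^2+2)(s+1)\binom N2|\mathcal Z|.$$
*Using private randomness and no communication, they can produce outputs with the following joint law. A string $Z\in\mathcal Z$, a two-element set $I\subseteq[N]$ and an integer $j\in\{0,\dots,s\}$ are independent and uniform. Parties $1,\dots,j$ output $Z$ with the coordinates in $I$ erased, and the other parties output $Z$.*

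*Proof.* Call a triple $(z,I,j)$ a *state*. Each state specifies one output for every party. Form a graph on the states with three kinds of edges:

- $(z,I,j)$ is joined to $(z,I,j+1)$;
- $(z,I,0)$ is joined to $(z,I',0)$ when $I$ and $I'$ are consecutive in a fixed ordering of the pairs;
- $(z,I,s)$ is joined to $(z',I,s)$ when $z\ne z'$ agree outside $I$.

Adjacent states specify different outputs for at most one party. The graph is connected, because any two strings of $\mathcal Z$ are linked within $\mathcal Z$ by successive changes of at most two coordinates. Its degrees are at most $|\mathcal A|^2+2$.

A walk around a spanning tree visits each state at least once and at most $|\mathcal A|^2+2$ times. Repeat states in place until each occurs exactly $|\mathcal A|^2+2$ times. This gives a list of $n_*$ states in which consecutive entries are equal or adjacent.

Divide $[0,1)$ into $n_*$ equal intervals, labeled by this list. Divide it a second time into intervals whose lengths are the probabilities of the shared values. The interval of a shared value meets at most two labeled intervals, and if it meets two, they are consecutive.

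At most one party has different outputs in these two states. That party chooses between its two outputs with probabilities proportional to the overlaps. Every other party outputs the value on which the two states agree. The joint output is then distributed as the output specified by the label of a uniform point of $[0,1)$. That label is a uniform state. ∎

### A.3 Coupling of type classes

The next lemma adapts the large deviation argument behind asymptotic majorization [8, 9] to the entropies of types.

**Lemma 3.** *Let $P$ and $P'$ be finite pmfs with $H_\alpha(P)\ge H_\alpha(P')$ for all $\alpha\in[0,\infty]$. Let $h_N$ and $h'_N$ be the entropies of the types of $N$ i.i.d. samples from $P$ and $P'$, respectively. For all large $N$, the two types can be coupled so that $h'_N\le h_N+2$ with probability one.*

*Proof.* We first show that for each fixed $y\ne H(P')$ and all large $N$,
$$\Pr[h'_N\ge y]\le\Pr[h_N\ge y-1].\tag{10}$$

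*Case $y>H(P')$.* If $y>H_0(P')$, the left side is zero. Otherwise it is at most $2^{-N(d-o(1))}$, where
$$d=\min\{D(V\|P'):H(V)\ge y\}>0.$$
If $H(P)\ge y-\frac12$, the right side of (10) tends to one, and we are done.

Otherwise $H(P)<y-\frac12<H_0(P)$. By continuity, some $\alpha\in(0,1)$ has $H(P_\alpha)=y-\frac12$. By (2),
$$y-\tfrac12-\mu D(P_\alpha\|P)=H_\alpha(P)\ge H_\alpha(P')\ge y-\mu d.$$
Thus $D(P_\alpha\|P)<d$. Types close to $P_\alpha$ show that the right side of (10) is at least $2^{-N(D(P_\alpha\|P)+o(1))}$, which proves (10).

*Case $y<H(P')$.* We show that $\Pr[h_N<y-1]\le\Pr[h'_N<y]$. This is trivial for $y\le1$, so assume $y>1$.

Let $P'$ have $m$ most likely symbols. As $\alpha$ runs from $1$ to $\infty$, the entropy of $P'_\alpha$ passes continuously from $H(P')$ to $\log m$. The pmfs supported on those $m$ symbols take every entropy in $[0,\log m]$. Hence there is a pmf $V'$ with $H(V')=y-\frac12$ that attains the minimum in (1) for $P'$ at some $\alpha\in(1,\infty]$.

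For every $V$ with $H(V)<y-1$, formula (1) gives
$$\lambda D(V\|P)\ge H_\alpha(P)-H(V)\ge H_\alpha(P')-H(V)\ge\lambda D(V'\|P')+\tfrac12.$$
Therefore
$$\Pr[h_N<y-1]\le2^{-N(D(V'\|P')+1/(2\lambda)-o(1))}.$$
Types close to $V'$ give $\Pr[h'_N<y]\ge2^{-N(D(V'\|P')+o(1))}$. This proves (10).

Finally, choose a finite grid of spacing one that avoids $H(P')$, starts below $0$ and ends above $H_0(P')$. For large $N$, inequality (10) holds at all grid points. Rounding an arbitrary $y$ down to the grid gives
$$\Pr[h'_N\ge y]\le\Pr[h_N+2\ge y]\qquad\text{for every real }y,$$
the values of $y$ below the grid being trivial. So $h_N+2$ stochastically dominates $h'_N$. Couple these two variables by their quantiles, and then draw each type from its conditional law given its entropy. ∎
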